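\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\LL}{\bm{L}}
\newcommand{\Lr}{\bm{L}_{\mathrm{r}}}
\newcommand{\Ln}{\bm{L}_{\mathrm{n}}}
\newcommand{\PP}{\bm{P}}
\newcommand{\QQ}{\bm{Q}}
\newcommand{\FF}{\bm{F}}
\newcommand{\KK}{\bm{K}}
\newcommand{\XX}{\bm{X}}
\newcommand{\II}{\bm{I}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\pp}{\bm{p}}
\newcommand{\rr}{\bm{r}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Otil}{\widetilde{O}}
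\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\norm}[1]{\|#1\|}

\title{Stationary Distribution and Diagonal of Pseudoinverse of Normalized Laplacian: Nearly Linear Time for Every Strongly Connected Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal of the pseudoinverse of the normalized Laplacian of a digraph encodes the mean hitting time of every node, and its sum is Kemeny's constant. Fast algorithms for directed Laplacians depend polylogarithmically on the mixing time or on a condition number. Both can be exponential even for unweighted digraphs, and the running time bounds are then at least quadratic. In this paper, we remove this dependence. For every strongly connected digraph with $N$ nodes, $M$ edges and arbitrary positive weights, we approximate each entry of the stationary distribution to relative error $\eps$ in $M\polylog(N/\eps)$ arithmetic operations. The same bound holds for each entry of the solution of any nonsingular diagonally dominant M-matrix system with a nonnegative right-hand side. We then estimate, to relative error $\eps$ in $M\eps^{-2}\polylog(N/\eps)$ operations, all diagonal entries of the Moore--Penrose inverses of the normalized and random-walk Laplacians, and of the group inverse of the unnormalized Laplacian. The algorithms are randomized and succeed with high probability. Their main tool is an ordered list of overlapping clusters that a short-lived random walk is unlikely to visit out of order.
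\end{abstract}

\noindent\textbf{Keywords:} directed graph Laplacian, pseudoinverse, stationary distribution, Kemeny's constant, Laplacian solver, entrywise approximation

\section{Introduction}

For an undirected graph, the diagonal of the Laplacian pseudoinverse determines the Kirchhoff index and the current flow centrality of every node. Many networks, however, are directed, as are the transition graphs of most Markov chains. Their Laplacian pseudoinverses play a similar role~\cite{BoRaZh11,LiZh12,Bo21}. The diagonal tells how long a random walk needs to find each node, and the trace gives Kemeny's constant.

Lu, Xu and Zhang~\cite{LuXuZh23} estimate this diagonal for undirected graphs in nearly linear time. They close by proposing to do the same for the directed Laplacians studied by Boley~\cite{Bo21}, using the solver of Cohen et al.~\cite{Co18}. That route works for well-conditioned digraphs, but it meets a basic obstacle in general. The solver is designed for Eulerian graphs, and making a digraph Eulerian amounts to finding its stationary distribution $\bm\pi$. The known reduction~\cite{Co16} pays a power of the logarithm of the mixing time. Relative accuracy in every entry also requires $\log(1/\min_u\pi_u)$ digits.

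For an unweighted undirected graph with $N$ nodes, these logarithms are $O(\log N)$. For an unweighted digraph they can be $\Omega(N)$. Take a directed path and add an edge from every later node back to the first. The stationary probabilities then decrease geometrically along the path. Joining the last node of each of two copies to the first node of the other makes the mixing time exponential as well. To our knowledge, no nearly linear algorithm valid for all digraphs was known even for $\bm\pi$.

In this paper, we give algorithms whose cost depends only on the numbers $N$ and $M$ of nodes and edges and on the accuracy $\eps$. They are randomized, and we count arithmetic operations. Our contributions are the following.
\begin{itemize}
\item For every strongly connected digraph with positive weights, we compute every entry of $\bm\pi$ to relative error $\eps$ in $M\polylog(N/\eps)$ time (Theorem~\ref{thm:stat}).
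\item In the same time and with the same entrywise guarantee, we solve any nonsingular row or column diagonally dominant M-matrix system with a nonnegative right-hand side (Theorem~\ref{thm:solve}). This covers hitting times to a given set, absorption probabilities, and personalized PageRank with any positive restart probability.
\item For every strongly connected digraph, we estimate all diagonal entries of the Moore--Penrose inverses of the normalized and random-walk Laplacians to relative error $\eps$ in $M\eps^{-2}\polylog(N/\eps)$ time. The same holds for the group inverse of the unnormalized Laplacian (Theorem~\ref{thm:diag}).
\end{itemize}
The group inverse and the Moore--Penrose inverse of the unnormalized Laplacian coincide on undirected and Eulerian graphs. On other digraphs they differ, and our result concerns the former.

\section{Preliminaries}

In this section, we fix notation, express the three diagonals through one quadratic form, and state the results that we use from the literature.

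\subsection{Digraphs and Their Laplacians}

Let $\calG=(V,E,w)$ be a strongly connected digraph with $N\ge2$ nodes, $M$ edges and positive weights. It has no loops or parallel edges, so $N\le M\le N^2$. Let $\bm A$ be its weighted adjacency matrix and $\bm S$ the diagonal matrix of out-strengths $s_u=\sum_v w_{uv}$. The transition matrix is $\PP=\bm S^{-1}\bm A$, its stationary distribution is $\bm\pi$, and $\bm\Pi=\diag(\bm\pi)$. The unnormalized, random-walk and normalized Laplacians are
\[
\LL=\bm S-\bm A,\qquad \Lr=\bm\Pi(\II-\PP),\qquad \Ln=\bm\Pi^{1/2}(\II-\PP)\bm\Pi^{-1/2}.
\]
The vector $\pp=\bm S^{-1}\bm\pi$ is a left null vector of $\LL$, and $\Lr=\diag(\pp)\LL$. The matrix $\Lr$ is the Laplacian of the weights $f_{uv}=p_uw_{uv}$. These weights are Eulerian, that is, $\one^\top\Lr=\mathbf 0^\top$. Excluding loops loses nothing for stationary distributions: if $w$ lists the off-diagonal transition probabilities of a chain with loops, then its stationary distribution is proportional to $\pp$.

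For nonnegative numbers, vectors or matrices, $a\approx_\delta b$ means $e^{-\delta}b\le a\le e^{\delta}b$ in every entry. All inequalities between vectors are entrywise. We write $\ee_i$ for the $i$th unit vector.

\subsection{Diagonals of Generalized Inverses}

We write $\bm B^\dagger$ for the Moore--Penrose inverse of $\bm B$. The group inverse $\bm B^\#$ is the unique matrix that commutes with $\bm B$ and satisfies $\bm B\bm B^\#\bm B=\bm B$ and $\bm B^\#\bm B\bm B^\#=\bm B^\#$. The two inverses agree when $\bm B$ and $\bm B^\top$ have the same null space.

For a node $o$, delete row and column $o$ of $\Lr$, invert, and pad with zeros. Call the resulting nonnegative matrix $\XX^{(o)}$. For a positive probability vector $\bm\nu$, define
\[
h_{\bm\nu}(i)=\bm\nu^\top\XX^{(i)}\bm\nu .
\]
In particular, $h_{\bm\pi}(i)$ is the expected time to hit $i$ from a stationary start, and $\sum_i\pi_ih_{\bm\pi}(i)$ is Kemeny's constant.

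\begin{lemma}\label{lem:diag}
If $\one^\top\xx=0$, then $\xx^\top\XX^{(o)}\xx=\xx^\top\Lr^\dagger\xx$ for every node $o$. Consequently $h_{\bm\nu}(i)=(\ee_i-\bm\nu)^\top\XX^{(o)}(\ee_i-\bm\nu)$ for every $o$. Moreover,
\begin{equation}\label{eq:three}
(\Lr^\dagger)_{ii}=h_{\one/N}(i),\qquad
(\Ln^\dagger)_{ii}=\pi_i\,h_{\bm\pi}(i),\qquad
(\LL^\#)_{ii}=p_i\,h_{\pp/\norm{\pp}_1}(i).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\Lr\XX^{(o)}\xx$ and $\xx$ agree outside $o$ and both sum to zero, so they are equal. Likewise $\xx^\top\XX^{(o)}\Lr=\xx^\top$. Hence $\XX^{(o)}\xx-\Lr^\dagger\xx$ is a multiple of $\one$, which gives the first claim. Taking $\xx=\ee_i-\bm\nu$ and comparing with $o=i$ gives the second claim and the first formula in~\eqref{eq:three}.

Put $\bm D=\diag(\bm\nu)$ and $\bm Z=(\II-\one\bm\nu^\top)\XX^{(o)}(\II-\bm\nu\one^\top)\bm D$. By the identities above, both products of $\bm Z$ with $\bm D^{-1}\Lr$ equal $\II-\one\bm\nu^\top$. It follows that $\bm Z=(\bm D^{-1}\Lr)^\#$, and its $i$th diagonal entry is $\nu_ih_{\bm\nu}(i)$. For $\bm\nu=\pp/\norm{\pp}_1$ we have $\bm D^{-1}\Lr=\norm{\pp}_1\LL$, which gives the third formula. For $\bm\nu=\bm\pi$ we have $\bm D^{-1}\Lr=\II-\PP$, which is diagonally similar to $\Ln$. Both $\Ln$ and $\Ln^\top$ have null vector $\bm\Pi^{1/2}\one$, so $\Ln^\dagger=\Ln^\#$. This gives the second formula.
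\end{proof}

\subsection{Grounded Laplacians and Spanning Forests}

A \emph{grounded Laplacian} is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative row sums. Equivalently, it is a nonsingular row diagonally dominant M-matrix. Its \emph{parameters} are the absolute values of its off-diagonal entries together with its row sums. We view the row sums as weights of edges to an extra ground node. Nonsingularity means that every node can reach the ground.

By the all-minors matrix tree theorem~\cite{Ch82}, each entry of the inverse of an $n\times n$ grounded Laplacian is a ratio of two sums over spanning rooted forests. These sums are homogeneous polynomials in the parameters, with nonnegative coefficients and degree at most $n$. Similarly, the sums over spanning trees directed toward each node form a left null vector of $\LL$. This gives the following well-known bounds~\cite{OC93,AlXuYe02}.

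\begin{lemma}\label{lem:perturb}
If the parameters of two $n\times n$ grounded Laplacians agree up to $\approx_\delta$, then their inverses agree up to $\approx_{2n\delta}$. If two weightings of $\calG$ agree up to $\approx_\delta$, then suitably scaled left null vectors of their Laplacians agree up to $\approx_{N\delta}$.
\end{lemma}

\subsection{Computational Model and Tools}

Time means the number of arithmetic operations, square roots and comparisons on real numbers. Throughout, $0<\eps<1$, and $\Otil(\cdot)$ hides powers of $\log(N/\eps)$ only. High probability means probability at least $1-(\eps/N)^c$, for any prescribed constant $c$.

Let $\QQ$ be a nonnegative square matrix with row sums at most one. We say that $\QQ$ has \emph{lifetime at most $\kappa$} if all row sums of
\[
\FF=\sum_{t\ge0}\QQ^t=(\II-\QQ)^{-1}
\]
are at most $\kappa$. Cohen et al.~\cite{Co16,Co17,Co18} solve row or column diagonally dominant systems in nearly linear time, up to powers of the logarithms of the accuracy and of the condition numbers of the matrix and its diagonal. For $\II-\QQ$, these condition numbers are polynomial in $\kappa$ and the dimension. We use their result in the following form.

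\begin{lemma}[\cite{Co16,Co17,Co18}]\label{lem:solver}
Let $\QQ$ be an $n\times n$ matrix with $m$ nonzero entries and lifetime at most $\kappa$. Given $\bb$ and $\delta,\gamma\in(0,1/2)$, one can compute $\xx$ such that $\norm{\xx-\FF\bb}_\infty\le\delta\norm{\bb}_\infty$ with probability at least $1-\gamma$, in time $(m+n)\polylog(n\kappa/(\delta\gamma))$. The same holds with $\FF^\top$ in place of $\FF$.
\end{lemma}

We always choose $\gamma$ small enough for a union bound over all calls, and assume in the proofs that every call succeeds. We also need the Johnson--Lindenstrauss lemma.

\begin{lemma}[\cite{Ac03}]\label{lem:JL}
Let $\bm R$ be a $k\times M$ matrix of independent uniform entries $\pm1/\sqrt k$, where $k\ge C\eps^{-2}\log(2/\gamma)$ for an absolute constant $C$. For each fixed $\yy$, with probability at least $1-\gamma$, the norm $\norm{\bm R\yy}$ lies within a factor $1\pm\eps/10$ of $\norm{\yy}$.
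\end{lemma}

\section{Related Work}

Estimating quadratic forms of a Laplacian pseudoinverse by random projections and a fast solver goes back to Spielman and Srivastava~\cite{SpSr11}, and it is the method of~\cite{LuXuZh23}. Cohen et al.~\cite{Co16} extended it to commute times of digraphs, and we use their identity for Eulerian Laplacians. Their algorithms, the faster solvers of~\cite{Co17,Co18}, and the M-matrix solver of~\cite{Ah19} all depend on a mixing time or condition number for general digraphs. The cost of Boley's iterative method~\cite{Bo21} also depends on how well connected the graph is. Forest sampling~\cite{SuZh26} estimates the diagonal of $(\II+\LL)^{-1}$ on digraphs, where the walk can be absorbed at every node.

The bounds we know that are free of conditioning come from exact linear algebra and are at least quadratic in $N$. The elimination method of Grassmann, Taksar and Heyman~\cite{GTH85} is entrywise accurate~\cite{OC93} and takes $O(N^3)$ time. Krylov methods in exact arithmetic take $O(MN)$ time.

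The closest work concerns entrywise approximation. For polynomially bounded integer entries and fixed accuracy, Ghadiri, Nguyen and Yang~\cite{GhNgYa25} solve symmetric grounded Laplacian systems in $\Otil(M\sqrt N)$ time and directed ones in $MN^{1+o(1)}$ time. Farfan, Ghadiri and Yang~\cite{FaGhYa25} improve the symmetric bound to $MN^{o(1)}$. These papers count bit operations, whereas we count arithmetic operations. We borrow two of their ideas: processing entries by decreasing thresholds, and reading $-\log F(u,v)$ as a distance that determines a cover by clusters. The cover in~\cite{FaGhYa25} is built for a symmetric distance. In a digraph the order of the clusters also matters.

Our cover draws on work on shortest paths. The sampled distinction between light and heavy nodes is from Bernstein, Nanongkai and Wulff-Nilsen~\cite{BNW22}. Finding a balanced split with few multi-source searches follows Ashvinkumar et al.~\cite{As24}. Overlapping the pieces instead of cutting edges appears in the path covers of Haeupler, Jiang and Saranurak~\cite{HJS25} and in the padded decompositions of Li~\cite{Li25}. Here the cover must control the total weight of all walks, and distances are accessible only through linear solves. The residual invariant in our sweep is that of local push algorithms~\cite{ACL06}.

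Aggregating metastable states is classical~\cite{SiAn61,Me89}. Our schedule of logarithmically many contraction rounds is modeled on the reduction of minimum arborescences to shortest paths by Lov\'asz~\cite{Lo85} and by Fischer and Oshman~\cite{FiOs19}.

\section{Fast Algorithm for Walks with Short Lifetime}\label{sec:short}

In this section, $\QQ$ is indexed by a set $V$ of at most $N$ nodes, has at most $M$ nonzero entries, and has lifetime at most $\kappa$. We approximate every entry of $\bb^\top\FF$ for $\bb\ge\mathbf 0$. Even for constant $\kappa$ these entries can be exponentially small, so Lemma~\ref{lem:solver} does not suffice.

The weight of a walk is the product of the entries of $\QQ$ along it. For $U\subseteq V$, let $F_U(u,v)$ be the total weight of the walks from $u$ to $v$ inside $U$, and let $\FF_U$ be the corresponding matrix. Thus $F_U(u,v)\le F(u,v)\le\kappa$. A set in place of an argument denotes a sum over that set. The walks from $u$ to $z$ inside $U$ that visit $v$ have total weight $F_U(u,v)F_U(v,z)/F_U(v,v)$. Hence
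\begin{equation}\label{eq:tri}
F_U(u,v)\,F_U(v,z)\le\kappa\,F_U(u,z).
\end{equation}
The \emph{volume} of a node is one plus the number of nonzero entries in its row. The volume $\vol(U)$ of a set is the sum over its nodes, so $\vol(V)\le2M$.

\subsection{Ordered Covers}

\begin{definition}
A walk \emph{follows} a list $(C_1,\dots,C_k)$ of node sets if its node sequence can be cut into $k$ consecutive, possibly empty blocks, with the $i$th block inside $C_i$. The list is a \emph{$\theta$-cover}, and its sets are called \emph{clusters}, if
\begin{enumerate}
\item[(i)] $F(u,v)\ge\theta$ whenever $u$ and $v$ lie in a common cluster, and
\item[(ii)] the walks that do not follow the list, over all lengths and endpoints, have total weight at most $1/4$.
\end{enumerate}
\end{definition}

Clusters may overlap. Every node lies in some cluster, since a one-node walk has weight one.

\begin{lemma}\label{lem:cover}
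With high probability, in time $M\polylog(N\kappa/\eps)$, one can compute a $\theta$-cover with $\sum_i\vol(C_i)\le15M$ and $\log(1/\theta)=O(\log^2N\,\log(N\kappa))$.
\end{lemma}

\begin{proof}
Set
\[
\ell=\lceil\log_{4/3}(2M)\rceil+1,\quad J=(\ell+1)(\lceil\log_2N\rceil+1),\quad
\rho=\frac1{500\,\ell MN^3\kappa^3},\quad\theta=\rho^{4J}.
\]
We start with the list $(V)$. We repeatedly replace a set $U$ that is not yet a cluster by two or three subsets, discarding empty ones.

\emph{Balls and barriers.} For $Z\subseteq U$, use Lemma~\ref{lem:solver} to estimate $F_U(u,Z)$ and $F_U(Z,u)$ for all $u\in U$ with error at most $\rho^{J+1}/2$. For $1\le j\le J+1$, the in-ball $B_j^-(Z)$ consists of the nodes whose estimate of $F_U(u,Z)$ is at least $\rho^j$. The out-ball $B_j^+(Z)$ is defined in the same way from $F_U(Z,u)$. These balls contain $Z$ and grow with $j$. They satisfy
\begin{equation}\label{eq:ball}
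u\in B_j^-(Z)\ \Rightarrow\ F_U(u,Z)\ge\rho^j/2,\qquad
u\notin B_j^-(Z)\ \Rightarrow\ F_U(u,Z)<2\rho^j,
\end{equation}
and likewise for out-balls.

Call a pair $(X,Y)$ of disjoint subsets of $U$ a \emph{barrier} if $F_U(x,y)\le4\kappa\rho$ for all $x\in X$ and $y\in Y$. A walk in $U$ \emph{crosses} the barrier if it visits $X$ and later $Y$. A walk that does not cross it follows $(U\setminus X,U\setminus Y)$, as one sees by cutting just before the first visit to $X$. Summing~\eqref{eq:tri} over $Z$ and using~\eqref{eq:ball} shows that, for $j\le J$, the pairs
\begin{equation}\label{eq:barrier}
\bigl(U\setminus B_{j+1}^-(Z),\ B_j^-(Z)\bigr)\qquad\text{and}\qquad
\bigl(B_j^+(Z),\ U\setminus B_{j+1}^+(Z)\bigr)
\end{equation}
are barriers. For either family of balls, call $j$ \emph{thin} if $\vol(B_{j+1}\setminus B_j)\le\vol(U)/\ell$. Any $\ell$ consecutive indices include a thin one.

\emph{Light and heavy nodes.} Sample $\Theta(\log(N/\eps))$ nodes of $U$ independently, with probabilities proportional to volume. A node $v$ is \emph{in-light} if it lies in $B_{J+1}^+(\{z\})$ for at most two thirds of the samples $z$. It is \emph{out-light} if the same holds with $B_{J+1}^-(\{z\})$. It is \emph{heavy} if it is neither.

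By~\eqref{eq:ball}, each sample $z$ in the fixed set $\{u\in U:F_U(u,v)\ge\rho^J/2\}$ has $v\in B_{J+1}^+(\{z\})$. This fixed set contains $B_J^-(\{v\})$. By Hoeffding's inequality, with high probability,
\begin{equation}\label{eq:light}
\vol\bigl(B_J^-(\{v\})\bigr)\le\tfrac34\vol(U)\qquad\text{for every in-light }v,
\end{equation}
and symmetrically for out-light nodes. At least one of the three classes has volume at least $\vol(U)/3$, which gives three cases.

\emph{Case I: the in-light nodes have volume at least $\vol(U)/3$.} Let $Z$ be the set of these nodes, and let $j=1$. We maintain $\vol(B_j^-(Z))\ge\vol(U)/3$. While $\vol(B_{j+\ell}^-(Z))>\frac34\vol(U)$, divide $Z$ into halves $Z'$ and $Z''$ whose sizes differ by at most one. Since $\rho\le1/8$, \eqref{eq:ball} gives
\[
B_{j+\ell}^-(Z)\subseteq B_{j+\ell+1}^-(Z')\cup B_{j+\ell+1}^-(Z'').
\]
One ball on the right has volume at least $\frac38\vol(U)$. Replace $Z$ by the corresponding half and $j$ by $j+\ell+1$.

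After at most $\lceil\log_2N\rceil$ halvings, $Z$ is a single node and $j+\ell\le J$. By~\eqref{eq:light}, the loop has stopped by then. Choose a thin $i$ with $j\le i<j+\ell$, and replace $U$ by
\[
\bigl(B_{i+1}^-(Z),\ U\setminus B_i^-(Z)\bigr).
\]
These two sets have volumes at most $\frac34\vol(U)$ and $\frac23\vol(U)$.

\emph{Case II: the out-light nodes have volume at least $\vol(U)/3$.} Proceed in the same way with out-balls, and replace $U$ by $(U\setminus B_i^+(Z),\,B_{i+1}^+(Z))$.

\emph{Case III: the set $H$ of heavy nodes has volume at least $\vol(U)/3$.} Choose $i,j\in\{1,\dots,\ell\}$ that are thin for the in-balls and the out-balls of $H$, respectively. Replace $U$ by
\[
\bigl(B_{i+1}^-(H)\setminus B_j^+(H),\ \ B_{i+1}^-(H)\cap B_{j+1}^+(H),\ \ U\setminus B_i^-(H)\bigr),
\]
and declare the middle set a cluster. The outer sets avoid $H$, so each has volume at most $\frac23\vol(U)$. A walk that crosses neither of the two corresponding barriers in~\eqref{eq:barrier} follows this list: cut it by the first barrier, and then cut its first block by the second.

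To check (i), let $v,v'\in H$. Some sample $z$ has both $v\in B_{J+1}^-(\{z\})$ and $v'\in B_{J+1}^+(\{z\})$. Hence $F(v,v')\ge\rho^{2J+2}/(4\kappa)$. If $u,u'$ lie in the cluster, there are $v,v'\in H$ such that $F(u,v)$ and $F(v',u')$ are both at least $\rho^{\ell+1}/(2N)$. Two applications of~\eqref{eq:tri} give
\[
F(u,u')\ge\frac{\rho^{2J+2\ell+4}}{16N^2\kappa^3}\ge\theta .
\]

\emph{Volume and time.} Every set that still needs processing has at most three quarters of its parent's volume. The recursion therefore has at most $\ell$ levels. Only thin layers are duplicated, so one level multiplies the volume of the whole list by at most $1+2/\ell$. This volume never exceeds $2e^2M<15M$. The processed sets thus have total volume at most $15\ell M$. Processing $U$ takes $O(\log(N/\eps))$ solves, each costing $\vol(U)\polylog(N\kappa/\eps)$. This proves the time bound.

\emph{Property (ii).} By induction on the recursion, a walk that does not follow the final list contains a subwalk inside some processed set $U$ that runs from $X$ to $Y$, where $(X,Y)$ is a barrier used at $U$. For one barrier, such walks have total weight at most
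\[
\sum_{x\in X,\,y\in Y}F(V,x)\,F_U(x,y)\,F(y,V)\le N^2\cdot N\kappa\cdot4\kappa\rho\cdot\kappa .
\]
At most $30\ell M$ barriers are used, and $120\,\ell MN^3\kappa^3\rho\le1/4$.
\end{proof}

\subsection{Sweeping through the Cover}

Property (ii) will show that one ordered pass through the clusters removes most of the residual. Property (i) will show that each cluster matters during only polylogarithmically many passes.

\begin{theorem}\label{thm:short}
Let $\QQ$ have at most $N$ rows, at most $M$ nonzero entries, and lifetime at most a given $\kappa$. For $\bb\ge\mathbf 0$, one can compute $\xx\approx_\eps\bb^\top\FF$ with high probability in time $M\polylog(N\kappa/\eps)$.
\end{theorem}

\begin{proof}
In this proof $\xx,\rr,\yy$ are row vectors, and $\xx^*=\bb^\top\FF$. Compute the cover $(C_1,\dots,C_k)$ of Lemma~\ref{lem:cover}, and set
\[
D=\Bigl\lceil\log_2\frac{240MN\kappa}{\theta\eps}\Bigr\rceil,\qquad \zeta=\frac{\eps\theta}{60MD\kappa}.
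\]
Initially the solution is $\xx=\mathbf 0^\top$ and the residual is $\rr=\bb^\top$.

To \emph{push} a cluster $C$, let $\rr_C$ be the part of $\rr$ on $C$, and let $\yy=\rr_C\FF_C$. Compute $\tilde\yy$ with
\[
\mathbf 0^\top\le\tilde\yy\le\yy,\qquad\norm{\yy-\tilde\yy}_1\le\zeta\norm{\rr_C}_1 .
\]
For this, apply Lemma~\ref{lem:solver}, subtract its error bound from each entry, and replace negative entries by zero. Add $\tilde\yy$ to $\xx$, set $\rr$ to zero on $C$, and add $(\tilde\yy\QQ)_v$ to $r_v$ for each $v\notin C$.

The algorithm runs in phases until $\rr$ vanishes. Let $\Lambda_t=\norm{\rr}_\infty$ at the start of phase $t$, and let $\lambda_t=\Lambda_t/(60M)$. The phase considers $C_1,\dots,C_k$ in order. It pushes a cluster if, at its turn, the cluster contains a node with residual at least $\lambda_t$. A node that first belongs to a pushed cluster in phase $t$ is \emph{retired} at the end of phase $t+D-1$. Its residual is then dropped, as is any residual sent to it later.

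\emph{Each phase halves the residual.} An exact push of $C_i$ multiplies $\rr$ by a nonnegative matrix $\bm E_i$. Its row sums are at most one, because its rows on $C_i$ are exit probabilities and its other rows are unit vectors. Whether $C_i$ is pushed or skipped, the new residual is at most $\rr\bm E_i+\bm d_i$, where $\bm d_i\ge\mathbf 0^\top$ and $\norm{\bm d_i}_1\le|C_i|\lambda_t$. Indeed, one can take $\bm d_i=\mathbf 0^\top$ for a push and $\bm d_i=\rr_{C_i}$ for a skip.

Given a walk, delete its longest prefix inside $C_1$, then the longest prefix of the remainder inside $C_2$, and so on. The $(u,v)$ entry of $\bm E_1\cdots\bm E_k$ is the total weight of the walks from $u$ to $v$ of which exactly the last node survives. A walk that follows the cover is deleted entirely, since this greedy rule is never behind any valid cutting. By (ii), the entries of $\bm E_1\cdots\bm E_k$ sum to at most $1/4$. At the end of phase $t$ we therefore have
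\begin{equation}\label{eq:halve}
\norm{\rr}_1\le\Lambda_t/4+15M\lambda_t=\Lambda_t/2 .
\end{equation}

\emph{Time.} A cluster is pushed at most $D$ times before all its nodes are retired. Every phase pushes some cluster, so the algorithm terminates. The pushed clusters have total volume at most $15MD$.

Skipped clusters need not be inspected. Keep the residuals in a search tree, and keep for each node the sorted list of its clusters. At the start of a phase, put the first cluster of every node with $r_v\ge\lambda_t$ in a priority queue. When a push raises a residual $r_v$ to at least $\lambda_t$, insert the next cluster containing $v$, if there is one. The queue then yields exactly the clusters to be pushed. Each queue operation is charged to a node or an edge of a pushed cluster. The total time is $M\polylog(N\kappa/\eps)$.

\emph{Accuracy.} Splitting walks at their first exit from $C$ shows that an exact push preserves $\xx+\rr\FF$. Approximate pushes and drops can only decrease this vector. Hence $\xx+\rr\FF\le\xx^*$ at all times, and it remains to bound the losses.

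The loss in one push is at most $(\yy-\tilde\yy)(\II+\QQ\FF)=(\yy-\tilde\yy)\FF$. By (i) and~\eqref{eq:tri}, any two rows of $\FF$ indexed by $C$ agree entrywise within a factor $\kappa/\theta$. Thus the loss is at most
\[
\frac{\kappa\zeta}{\theta}\,\rr_C\FF\le\frac{\kappa\zeta}{\theta}\,\xx^* .
\]
There are at most $15MD$ pushes, so they lose at most $(\eps/4)\xx^*$ in total.

Suppose that $v$ first belongs to a pushed cluster in phase $t$. Some node $u$ of that cluster then has $r_u\ge\lambda_t$, so $x_v^*\ge r_uF(u,v)\ge\lambda_t\theta$. By~\eqref{eq:tri}, row $v$ of $\FF$ is at most $\kappa\xx^*/x_v^*\le\kappa\xx^*/(\lambda_t\theta)$. Pushes never increase $\norm{\rr}_1$. By~\eqref{eq:halve}, the total residual ever dropped at $v$ is therefore at most $2^{-D}\Lambda_t$. The resulting loss is at most $2^{-D}(60M\kappa/\theta)\xx^*$. Summing over $v$ gives at most $(\eps/4)\xx^*$.

At termination $\rr$ vanishes, so $(1-\eps/2)\xx^*\le\xx\le\xx^*$.
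\end{proof}

\section{Fast Algorithm for the Stationary Distribution}

We now remove the lifetime assumption. We maintain a set of terminals that the walk reaches quickly. In each round we contract the nodes that a walk from a terminal visits very often before escaping. After the contraction, a constant fraction of the terminals, in expectation, is no longer needed.

\subsection{One Round of Contraction}

A \emph{state} is a triple $(\PP,T,\kappa)$. Here $\PP$ is the transition matrix of a strongly connected digraph with at most $N$ nodes and $M$ edges, and $T$ is a nonempty set of \emph{terminals}. The number $\kappa\ge1$ bounds the expected time to reach $T$ from any node. Every principal submatrix of $\PP$ avoiding $T$ then has lifetime at most $\kappa$. In this subsection, $V$ and $\bm\pi$ refer to the current state. The first terminal of a walk that starts in $T$ is its starting node.

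Given a partition of $V$ into classes and a positive vector $\bm a$, let $\calG[\bm a]$ be the digraph on the classes with weights
\[
\bar w_{XY}=\sum_{u\in X,\,v\in Y}a_uP_{uv}\qquad(X\ne Y).
\]
It is strongly connected and has at most $M$ edges.

Suppose $|T|\ge2$, and fix $0<\delta\le1/(100N)$. A round has four steps.

\begin{enumerate}
\item \emph{Basins.} Give the terminals distinct labels of $\lceil\log_2N\rceil$ bits. For each bit and each node $u$, estimate within $1/6$ the probability that the first terminal of a walk from $u$ has this bit equal to one. This takes one call to Lemma~\ref{lem:solver} per bit. Round the estimates to obtain a label for $u$. The \emph{basin} $\Omega_s$ consists of the nodes with the label of $s$. The basins are disjoint, $\Omega_s\cap T=\{s\}$, and
\begin{equation}\label{eq:basin}
\Pr\nolimits_v[\text{the first terminal is }s]\le2/3\qquad\text{for all }v\notin\Omega_s .
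\end{equation}

\item \emph{Visits.} Start a walk at $s$, and stop it when it returns to $s$ or leaves $\Omega_s$. Let $g_s(u)$ be its expected number of visits to $u\in\Omega_s$ before it stops, so that $g_s(s)=1$. The probability that it stops by leaving is
\[
q_s=\sum_{u\in\Omega_s,\,v\notin\Omega_s}g_s(u)P_{uv}>0 .
\]
Then $z_s(u)=g_s(u)/q_s$ is the expected number of visits to $u$ by a walk from $s$ before it first leaves $\Omega_s$. Apply Theorem~\ref{thm:short} once to the block diagonal matrix formed by the restrictions of $\PP$ to the sets $\Omega_s\setminus\{s\}$, with sources $P_{su}$. This gives all $g_s$ up to $\approx_\delta$, and hence estimates $\tilde z_s\approx_{2\delta}z_s$.

\item \emph{Selection.} Color the terminals red or blue, independently and uniformly. Let $\beta(v)$ be the probability that the first terminal of a walk from $v$ is blue. Put
\[
\beta_s=\sum_{u\in\Omega_s,\,v\notin\Omega_s}z_s(u)P_{uv}\beta(v).
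\]
This is the probability that the first terminal after a walk from $s$ leaves $\Omega_s$ is blue. Estimate all $\beta_s$ within $1/24$, using $\tilde z_s$ and one more solve. Let $R$ be the set of red terminals whose estimate is at least $1/8$, and let $T'=T\setminus R$.

\item \emph{Contraction.} Put $\Delta=26N\kappa/\delta$. For $s\in R$, define the \emph{core}
\[
K_s=\{s\}\cup\{u\in\Omega_s:\tilde z_s(u)\ge\Delta\}.
\]
The classes are these cores and the remaining single nodes. Set $a_u=\tilde z_s(u)$ on $K_s$ and $a_u=1$ elsewhere. Let $\bar\PP$ be the transition matrix of $\calG[\bm a]$.
\end{enumerate}

A round takes $M\polylog(N\kappa/\delta)$ time. The next three lemmas show that it makes progress, preserves the answer, and produces a new state.

\begin{lemma}\label{lem:progress}
The set $T'$ is nonempty, and $\mathbb E|T'|\le\frac34|T|$.
\end{lemma}

\begin{proof}
Each $s\in R$ has $\beta_s\ge1/12$. Thus a blue terminal exists whenever $R$ is nonempty, and so $T'\ne\emptyset$.

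By~\eqref{eq:basin}, the first terminal after leaving $\Omega_s$ differs from $s$ with probability at least $1/3$. By the symmetry of the two colors, with probability at least $1/2$ the blue terminals other than $s$ receive at least half of this mass. Independently, $s$ is red with probability $1/2$. If both events occur, then $\beta_s\ge1/6$ and $s\in R$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\bar\pp$ be a positive left null vector of the Laplacian of $\calG[\bm a]$, and let $[u]$ denote the class of $u$. For a suitable scaling of $\bar\pp$, we have $\bar p_{[u]}a_u\approx_{6N\delta}\pi_u$ for all $u$.
\end{lemma}

\begin{proof}
Let $u\in K_s\setminus\{s\}$, so that $z_s(u)\ge\Delta/2$. Let $\xi$ be the probability that a walk from $u$ leaves $\Omega_s$ before hitting $s$. Until one of these two events occurs, that walk visits $u$ at most $\kappa$ times in expectation. Hence the stopped walk of Step~2 reaches $u$ with probability at least $g_s(u)/\kappa$. It follows that $q_s\ge g_s(u)\xi/\kappa$, and so
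\[
\xi\le\kappa/z_s(u)\le1/2 .
\]

Let $G$ be the expected number of visits to $u$ before hitting $s$, starting from $u$. It is finite and satisfies $G\le\kappa+\xi G$, so $G\le2\kappa$. The same bound holds from every other starting node.

The ratio $\pi_u/\pi_s$ is the expected number of visits to $u$ between two consecutive visits to $s$. Separating the visits before and after the first exit from $\Omega_s$ gives
\[
g_s(u)\le\pi_u/\pi_s\le g_s(u)+2\kappa q_s\le(1+\delta)g_s(u).
\]
Therefore $\pi_u=c_{[u]}a'_u$ for all $u$, with some positive class constants $c_X$ and some $\bm a'\approx_{3\delta}\bm a$. Summing the stationarity equations over each class shows that $\bm c$ is a left null vector of the Laplacian of $\calG[\bm a']$. Lemma~\ref{lem:perturb} gives $\bar\pp\approx_{3N\delta}\bm c$ after scaling, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:state}
The triple $(\bar\PP,T',\kappa')$ is a state for $\kappa'=2600N^3\kappa/\delta$.
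\end{lemma}

\begin{proof}
In the chain $\PP$, start one walk at each node outside $T'$, and stop it on reaching $T'$. Let $y(u)$ be the expected total number of visits to $u\notin T'$.

Cut each walk into alternating stretches, beginning with a free one. A \emph{free stretch}, possibly empty, runs until the walk is at a terminal. A \emph{basin stretch} starts at some $s\in R$ and runs until the walk leaves $\Omega_s$. A basin stretch and the following free stretch end at a blue terminal with probability at least $1/12$, and all blue terminals lie in $T'$. In expectation, each walk thus has at most $12$ basin stretches and $13$ free stretches. Consequently,
\[
y=\sum_{s\in R}\alpha_sz_s+y^0,\qquad\alpha_s\ge1,\qquad\sum_{s\in R}\alpha_s\le12N,\qquad\norm{y^0}_1\le13N\kappa .
\]
Here $\alpha_s$ is the expected number of basin stretches from $s$, and $y^0$ counts visits in free stretches and vanishes on $T$. Since $13N\kappa=\delta\Delta/2$, we have $y\approx_\delta\alpha_sz_s$ on $K_s$.

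Set $a''_u=y(u)/\alpha_s$ on $K_s$ and $a''_u=1$ elsewhere. Then $\bm a''\approx_{3\delta}\bm a$, so the transition matrix $\PP''$ of $\calG[\bm a'']$ satisfies $\PP''\approx_{6\delta}\bar\PP$. We first bound the hitting times for $\PP''$.

For a class $X$ outside $T'$, let $\psi(X)=\sum_{u\in X,v\notin X}y(u)P_{uv}$ be the expected number of steps leaving $X$. The expected number of steps from $X$ to another class $Y$ is exactly $\psi(X)P''_{XY}$. Summing $y(v)=1+\sum_{u\notin T'}y(u)P_{uv}$ over $v\in Y$ gives
\[
\psi(Y)=|Y|+\sum_X\psi(X)P''_{XY},
\]
where $X$ and $Y$ range over the classes outside $T'$. Thus $\psi$ counts the expected visits in the chain $\PP''$, stopped at $T'$, when $|X|$ walks start from each class $X$. Every expected hitting time of $T'$ in that chain is at most $\sum_X\psi(X)$.

This sum is the expected number of steps of the original walks that change class. In a basin stretch from $s$, the expected number of steps starting outside $K_s$ is at most $2N\Delta$, because $z_s\le2\Delta$ there. Each step leaving $K_s$ either ends the stretch or is followed by such a step. Hence
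\[
\sum_X\psi(X)\le13N\kappa+12N(4N\Delta+1)\le50N^2\Delta .
\]
By Lemma~\ref{lem:perturb}, passing from $\PP''$ to $\bar\PP$ multiplies hitting times by at most $e^{12N\delta}\le2$. Finally, $100N^2\Delta=\kappa'$.
\end{proof}

\subsection{Stationary Distribution and Linear Systems}

Each round adds only $O(\log(N/\delta))$ to $\log\kappa$. This leads to the main theorem.

\begin{theorem}\label{thm:stat}
Given a strongly connected digraph with arbitrary positive weights, one can compute $\tilde{\bm\pi}\approx_\eps\bm\pi$ with high probability in time $M\polylog(N/\eps)$.
\end{theorem}

\begin{proof}
Let $t_0=\Theta(\log(N/\eps))$ and $\delta=\eps/(100Nt_0)$. Start from the state $(\PP,V,1)$, and perform rounds until one terminal remains. By Lemma~\ref{lem:progress}, more than $t_0$ rounds are needed with probability at most $(3/4)^{t_0}N$, in which case we abort. By Lemma~\ref{lem:state}, every state has $\log\kappa=O(\log^2(N/\eps))$. Each round therefore takes $\Otil(M)$ time.

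When the only terminal is $s$, the stationary distribution is proportional to the expected visits in one excursion from $s$. Theorem~\ref{thm:short} computes these up to $\approx_\delta$.

Now undo the rounds in reverse order. Dividing a stationary vector of $\bar\PP$ by the out-strengths of $\calG[\bm a]$ gives $\bar\pp$, and Lemma~\ref{lem:lift} lifts it to the previous state. The errors add. The resulting vector agrees with a multiple of $\bm\pi$ up to $\approx_{(6Nt_0+1)\delta}$. Normalization at most doubles this error, which remains below $\eps$.
\end{proof}

\begin{theorem}\label{thm:solve}
Let $\KK$ be any $N\times N$ grounded Laplacian with $M$ nonzero entries, and let $\bb\ge\mathbf 0$. Both $\bb^\top\KK^{-1}$ and $\KK^{-1}\bb$ can be computed up to $\approx_\eps$, with high probability, in time $M\polylog(N/\eps)$.
\end{theorem}

\begin{proof}
Assume $\bb\ne\mathbf 0$. Form the digraph of the parameters of $\KK$, and add an edge of weight $b_u$ from the ground to each $u$ with $b_u>0$. The nodes reachable from the ground form a strongly connected digraph with no outgoing edges. The vector $\bb^\top\KK^{-1}$ vanishes on all other nodes. Extended by the value one at the ground, it is a left null vector of the Laplacian of this digraph. Theorem~\ref{thm:stat} computes it.

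For the second system, let $\bm v^\top=\one^\top\KK^{-1}$, which is positive. The matrix $\KK'=(\diag(\bm v)\KK)^\top$ is a grounded Laplacian whose row sums all equal one, and
\[
(\KK^{-1}\bb)^\top=(\diag(\bm v)\bb)^\top\KK'^{-1}.
\]
Compute $\tilde{\bm v}\approx_\delta\bm v$ by the first part. Use it in the right-hand side and in the off-diagonal entries of $\KK'$, keeping the row sums equal to one. By Lemma~\ref{lem:perturb}, the solution changes by at most $\approx_{(2N+1)\delta}$. Apply the first part again with accuracy $\delta$, and take $\delta=\eps/(2N+2)$.
\end{proof}

\section{Fast Algorithm for the Diagonal of the Pseudoinverse}

By Lemma~\ref{lem:diag}, it suffices to estimate $h_{\bm\nu}(i)$ for all $i$, where $\bm\nu$ is one of the three vectors in~\eqref{eq:three}. As in~\cite{SpSr11,Co16,LuXuZh23}, we write this quantity as a squared norm and project randomly. The resulting systems have signed right-hand sides, and subtracting two entrywise accurate solutions could lose an exponential factor. We show that the edges responsible for this loss can be omitted from the projection, for all $i$ at once.

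Set
\[
\eta=\frac{\eps}{400N},\qquad\Gamma=\frac{4M^2}{\eta^2},\qquad\delta=\frac{\eta^2}{16M^2N}.
\]
Use Theorem~\ref{thm:stat} to obtain $\tilde{\bm\pi}$, $\tilde\pp$ and $\tilde{\bm\nu}$, each accurate up to $\approx_\delta$. Put $\tilde f_{uv}=\tilde p_uw_{uv}$. Choose a node $o$ maximizing $\tilde\nu_o$, so that $\nu_o\ge1/(2N)$, and write $\XX=\XX^{(o)}$. Both $\Lr$ and $\Lr^\top$ are Laplacians, so the maximum principle gives
\begin{equation}\label{eq:max}
0\le X_{iu}\le\min\{X_{ii},X_{uu}\}.
\end{equation}
Define $\yy_i\in\mathbb R^E$ by
\[
y_i(e)=\sqrt{f_e/2}\,(X_{iu}-X_{iv})\qquad\text{for }e=(u,v).
\]

\begin{lemma}\label{lem:norm}
For every node $i$, we have $\norm{\yy_i}^2=X_{ii}$ and
\[
h_{\bm\nu}(i)=\Bigl\|\yy_i-\sum_j\nu_j\yy_j\Bigr\|^2,\qquad
\norm{\yy_i}+\sum_j\nu_j\norm{\yy_j}\le5N\sqrt{h_{\bm\nu}(i)} .
\]
\end{lemma}

\begin{proof}
Since $f$ is Eulerian, $\bm\phi^\top\Lr\bm\phi=\frac12\sum_{(u,v)}f_{uv}(\phi_u-\phi_v)^2$ for every $\bm\phi$. Taking $\bm\phi=\XX^\top\xx$ and using $\XX\Lr\XX^\top=\XX^\top$ gives $\norm{\sum_jx_j\yy_j}^2=\xx^\top\XX\xx$. With Lemma~\ref{lem:diag}, this proves both equalities.

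It also gives $\norm{\yy_i-\yy_j}^2=X^{(i)}_{jj}$. As $\XX^{(i)}$ is nonnegative, $\nu_j\norm{\yy_i-\yy_j}\le\sqrt{h_{\bm\nu}(i)}$ for every $j$. Taking $j=o$, where $\yy_o=\mathbf 0$, yields $\norm{\yy_i}\le2N\sqrt{h_{\bm\nu}(i)}$. Summing over $j$ yields $\sum_j\nu_j\norm{\yy_j}\le N\sqrt{h_{\bm\nu}(i)}+\norm{\yy_i}$.
\end{proof}

Let $\omega(u)$ be the largest $t$ such that $u$ is connected to $o$, ignoring directions, by edges with $\tilde f_e\ge t$. Put $\omega(o)=\infty$. One maximum spanning tree gives all these values. Call an edge $e=(u,v)$ \emph{stiff} if
\[
\tilde f_e>\Gamma\min\{\omega(u),\omega(v)\}.
\]

\begin{lemma}\label{lem:stiff}
For every node $i$, the following statements hold.
\begin{enumerate}
\item[(a)] The restriction of $\yy_i$ to the stiff edges has norm at most $\eta\norm{\yy_i}$.
\item[(b)] If $u$ is an endpoint of an edge $e$ that is not stiff, then $\sqrt{\tilde f_e/2}\,X_{iu}\le\sqrt{N\Gamma}\,\norm{\yy_i}$.
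\end{enumerate}
\end{lemma}

\begin{proof}
The case $i=o$ is trivial. Otherwise let $\phi_u=X_{iu}$, so that $\bm\phi^\top\Lr=(\ee_i-\ee_o)^\top$. Since $\one^\top\Lr=\mathbf 0^\top$, every set $U$ with indicator $\chi_U$ and every real $t$ satisfy
\begin{equation}\label{eq:cut}
\chi_U(i)-\chi_U(o)=\sum_{(a,b)\in E}f_{ab}\,(\phi_a-t)\,\bigl(\chi_U(a)-\chi_U(b)\bigr).
\end{equation}
Fix $e=(u,v)$ with $\phi_u\ne\phi_v$. Take $t$ strictly between these two values, and let $U=\{a:\phi_a>t\}$. Every term of the sum is nonnegative, and the term of $e$ equals $f_e|\phi_u-t|$. Letting $t$ tend to $\phi_v$ gives
\begin{equation}\label{eq:unit}
f_e|\phi_u-\phi_v|\le1 .
\end{equation}
Sum the resulting bounds on $|\phi_u-\phi_v|$ along a path attaining $\omega(i)$, and use $f\ge\tilde f/2$. This shows that $X_{ii}\le2N/\omega(i)$ for every node $i$. If $e$ is not stiff and $u$ is either endpoint, then $\tilde f_eX_{uu}\le2N\Gamma$. By~\eqref{eq:max}, $X_{iu}^2\le X_{ii}X_{uu}$, which proves (b).

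Now let $e=(u,v)$ be stiff, with $\phi_u\ne\phi_v$, and put $\omega=\min\{\omega(u),\omega(v)\}$. Let $W$ be the component containing $e$ in the undirected graph of edges with $\tilde f>\omega$. Then $o\notin W$, and each edge with exactly one endpoint in $W$ has $f\le2\omega$. Equation~\eqref{eq:cut} with $U=W$ and $t=0$ gives $\chi_W(i)\le2M\omega X_{ii}$.

Apply~\eqref{eq:cut} again with $U=W\cap\{a:\phi_a>t\}$, where $t$ lies strictly between $\phi_u$ and $\phi_v$. The terms of edges inside $W$ are nonnegative. The other terms have total absolute value at most $2M\omega X_{ii}$. Letting $t$ tend to $\phi_v$ gives
\[
f_e|\phi_u-\phi_v|\le4M\omega X_{ii}.
\]
Multiplying by~\eqref{eq:unit}, we obtain $y_i(e)^2\le2M\omega X_{ii}/f_e\le4MX_{ii}/\Gamma$. Summing over the stiff edges proves (a).
\end{proof}

The resulting procedure is Algorithm~\ref{alg:diag}. Outside row and column $o$, the matrix $\XX$ is the inverse of the corresponding principal submatrix of $\LL$, multiplied on the right by the corresponding part of $\diag(\pp)^{-1}$. Theorem~\ref{thm:solve} and $\tilde\pp$ therefore give $\XX\bb$ up to $\approx_{2\delta}$ for any $\bb\ge\mathbf 0$.

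\begin{algorithm}[t]
\caption{$\mathtt{DirectedDiag}(\calG,\eps)$}\label{alg:diag}
\Input{A strongly connected digraph $\calG$, an accuracy $\eps$, and a choice of $\bm\nu$ from~\eqref{eq:three}}
\Output{An estimate $\tilde h(i)$ of $h_{\bm\nu}(i)$ for every node $i$}
Compute $\tilde\pp$, $\tilde{\bm\nu}$, $\tilde f$, the node $o$, and the stiff edges\;
Draw $\bm R$ as in Lemma~\ref{lem:JL}, with $k=\Theta(\eps^{-2}\log(N/\eps))$ rows\;
\For{$a=1$ \KwTo $k$}{
$\bb_a=\sum_{e=(u,v)\text{ not stiff}}R_{ae}\sqrt{\tilde f_e/2}\,(\ee_u-\ee_v)$\;
Split $\bb_a=\bb_a^+-\bb_a^-$ into its positive and negative parts\;
Compute $\xx^+\approx_{2\delta}\XX\bb_a^+$ and $\xx^-\approx_{2\delta}\XX\bb_a^-$\;
Set coordinate $a$ of $\zz_i$ to $x_i^+-x_i^-$ for every node $i$\;
}
$\bar\zz=\sum_j\tilde\nu_j\zz_j$\;
\Return $\tilde h(i)=\norm{\zz_i-\bar\zz}^2$ for every node $i$\;
\end{algorithm}

\begin{theorem}\label{thm:diag}
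Given a strongly connected digraph with arbitrary positive weights, one can estimate every diagonal entry of $\Lr^\dagger$, $\Ln^\dagger$ and $\LL^\#$ within a factor $1\pm\eps$, with high probability, in time $M\eps^{-2}\polylog(N/\eps)$. The same holds for the hitting times $h_{\bm\pi}(i)$ of all nodes and for Kemeny's constant.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:diag} makes $O(k)$ calls to Theorems~\ref{thm:stat} and~\ref{thm:solve}, and $\log(1/\delta)=O(\log(N/\eps))$. This gives the time bound.

Obtain $\hat\yy_i$ from $\yy_i$ by replacing $f$ with $\tilde f$ and setting the stiff coordinates to zero. Lemma~\ref{lem:stiff}(a) gives $\norm{\hat\yy_i-\yy_i}\le2\eta\norm{\yy_i}$. Hence $\norm{\tilde\nu_j\hat\yy_j-\nu_j\yy_j}\le6\eta\nu_j\norm{\yy_j}$. Put $\bm u_i=\hat\yy_i-\sum_j\tilde\nu_j\hat\yy_j$. By Lemma~\ref{lem:norm},
\[
\Bigl|\,\norm{\bm u_i}-\sqrt{h_{\bm\nu}(i)}\,\Bigr|\le30N\eta\sqrt{h_{\bm\nu}(i)} .
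\]
The vectors $\bm u_i$ are fixed before $\bm R$ is drawn. With high probability, $\bm R$ preserves all their norms within a factor $1\pm\eps/10$.

Coordinate $a$ of $\bm R\hat\yy_i$ equals $(\XX\bb_a)_i$. By Lemma~\ref{lem:stiff}(b),
\[
\bigl(\XX(\bb_a^++\bb_a^-)\bigr)_i\le2M\sqrt{N\Gamma/k}\,\norm{\yy_i}.
\]
Since $e^{2\delta}-1\le4\delta$, it follows that
\[
\norm{\zz_i-\bm R\hat\yy_i}\le8\delta M\sqrt{N\Gamma}\,\norm{\yy_i}\le\eta\norm{\yy_i}.
\]
Lemma~\ref{lem:norm} now gives $\norm{\zz_i-\bar\zz-\bm R\bm u_i}\le10N\eta\sqrt{h_{\bm\nu}(i)}$.

As $N\eta=\eps/400$, these three errors together put $\norm{\zz_i-\bar\zz}$ within a factor $1\pm0.21\eps$ of $\sqrt{h_{\bm\nu}(i)}$. Thus $\tilde h(i)$ is within a factor $1\pm\eps/2$ of $h_{\bm\nu}(i)$. Multiplying by $\tilde\pi_i$ or $\tilde p_i$ as in~\eqref{eq:three} gives the diagonal entries. Kemeny's constant is the sum of the positive entries $(\Ln^\dagger)_{ii}$.
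\end{proof}

For undirected graphs $\LL^\#=\LL^\dagger$. Theorem~\ref{thm:diag} therefore includes the estimation result of~\cite{LuXuZh23}, up to logarithmic factors and with no dependence on the ratio of the weights.

\section{Conclusions}

We showed that the stationary distribution of every strongly connected digraph can be computed to entrywise relative accuracy in a nearly linear number of arithmetic operations, whatever its weights and mixing time. An ordered cover handles exponentially small probabilities, and a logarithmic number of contraction rounds handles exponentially long waiting times. The same method solves grounded Laplacian systems with nonnegative right-hand sides. It also yields the diagonal estimates for the random-walk and normalized Laplacians that were proposed as future work in~\cite{LuXuZh23}.

Three matters remain. First, we have not obtained relative error in nearly linear time for the diagonal of the Moore--Penrose inverse of $\bm S-\bm A$ on non-Eulerian graphs. Its left and right null vectors differ, so those entries are bilinear forms and Lemma~\ref{lem:norm} does not apply. Second, every call to Lemma~\ref{lem:solver} requests only polylogarithmically many digits, but we have not carried out a rounding analysis of the whole algorithm. Third, the powers of the logarithms are large, and we report no experiments. Reducing those powers is the main step toward a practical method.

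\end{document}
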